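# Multi-Armed Bandits with Betting: The Bayes Regret of Strongly Symmetric Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with betting, $K$ learners each select an arm in each of $T$ rounds, and learners on the same arm receive the same payoff. We study what happens when each learner gives weight only $\lambda\in[0,1]$ to the payoffs of the others. For a fixed number of Bernoulli arms and a continuous positive prior density, we show that the optimal total Bayes regret is $(C+o(1))(K+\ln T)\ln T$. The best strongly symmetric Nash equilibrium has regret $(C+o(1))\big(K+\frac{K}{1+\lambda(K-1)}\ln T\big)\ln T$. The constant $C$ is explicit, and both formulas hold as $T\to\infty$, uniformly in $K$ and $\lambda$. In such an equilibrium selfish learners do no better, to first order, than if each played alone.

## 1. Introduction

A gambler facing $N$ slot machines with unknown payoffs must spend order $\ln T$ of $T$ plays on inferior machines (Lai & Robbins, 1985). Niculescu-Mizil (2009) gave the gambler $K$ coins per round. Several coins on one machine multiply its payoff, but still reveal only one sample. Moving all the coins together gives regret $\mathcal O(K\ln T)$. He showed that exploring with single coins reduces this to $\mathcal O(K+\ln T)$, and asked whether the dependence on $K$ could be improved.

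He also interpreted the coins as $K$ honest, altruistic learners who pool their observations and coordinate their choices. In this paper we ask how far the last two assumptions, altruism and coordination, can be weakened. Each learner will minimize its own regret plus $\lambda$ times the regret of the others. Nobody assigns roles: after every history, all learners draw their arms independently from the same distribution. Equilibria of this kind are called *strongly symmetric*. They may depend on the history in any way, so they can include collective rewards and punishments.

Learners need beliefs in order to best-respond, so we measure regret on average over a prior. Under a continuous positive prior density the gaps can be arbitrarily small, and averaging their inverses contributes one more factor of $\ln T$. For Bernoulli arms we obtain the following total regrets, up to factors $1+o(1)$, where $\kappa=1+\lambda(K-1)$.

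| Who places the coins | Bayes regret divided by $C\ln T$ |
|---|---|
| An optimal gambler | $K+\ln T$ |
| The best strongly symmetric equilibrium | $K+(K/\kappa)\ln T$ |
| Any strongly symmetric equilibrium with $\lambda=0$ | $K\ln T$ |

The first round alone forces some term linear in $K$. The first line of the table says more: $K$ and $\ln T$ enter the optimal regret with exactly the same weight. The second line shows that coordination can be dropped at no first-order cost when $\lambda=1$. It also shows that the optimal order survives if and only if $\kappa=\Omega(\min\{K,\ln T\})$. The third line shows that selfishness restores the naive rate, with the constant of a lone learner.

The cause is the shared payoff. A second learner on an arm adds no information, so a single learner who always volunteers pays for nearly all of the exploration. In a strongly symmetric equilibrium, always volunteering must be a best response.

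## 2. Related work

For one learner, Lai (1987) found the $\ln^2T$ asymptotics of the Bayes regret, and Kaufmann (2018) evaluated the constant for Bernoulli arms with a uniform prior. Our $C$ is Lai's constant. Komiyama et al. (2021) showed that the Bayes simple regret after $n$ samples has order $1/n$.

Free riding in bandit games goes back to Bolton and Harris (1999) and Keller et al. (2005). The closest work is that of Hörner et al. (2022), who consider one safe and one risky arm, discounting, and independent samples for different players. In the limit of frequent actions, their *worst* equilibrium gives the payoff of a lone player. Their *best* strongly symmetric equilibrium is fully efficient whenever the payoffs have a Brownian component. With shared payoffs we find that even the best strongly symmetric equilibrium of selfish learners has, to first order, the regret of lone players.

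The weight $\lambda$ was used by Brânzei and Peres (2021), who study when two players with private rewards explore, for $\lambda\in\{-1,0,1\}$. Jung et al. (2020) showed that a free rider can have bounded regret when another learner explores regardless of incentives. Barnea et al. (2026) study how to sustain collaboration among strategic agents. We know of no earlier result that gives equilibrium regret as a function of $\lambda$.

Several of our tools are borrowed. The indifference step in the lower bound is that of the volunteer's dilemma (Diekmann, 1985). Our equilibrium is built from a potential (Monderer & Shapley, 1996) that is optimized over symmetric profiles only, as in Emmons et al. (2022). The two phases of the algorithm, and the counting of rounds in which two arms are sampled together, come from Niculescu-Mizil (2009). Our wide confidence bound is a version of Lai's, analyzed with standard techniques (Garivier & Cappé, 2011; Lattimore & Szepesvári, 2020).

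## 3. Main Result

There are $N\ge2$ arms. Their means $\mu\in[0,1]^N$ are drawn from a continuous, strictly positive density $\pi$, which need not be a product. In each round, arm $i$ generates one independent Bernoulli$(\mu_i)$ payoff, which goes to every learner that selected it. The learners move simultaneously. All choices, and the payoffs of the selected arms, then become public. The prior and the horizon are known.

Write $*$ for the best arm, $\diamond$ for the second best, and $\Delta_i=\mu_*-\mu_i$. We use $\mathbb E_\mu$ for expectation given $\mu$, while $\mathbb E$ also averages over the prior. If learner $k$ plays $a_{k,t}$ in round $t$, its regret is $r_k=\mathbb E\sum_t\Delta_{a_{k,t}}$. The total regret is $R=\sum_kr_k$.

A *gambler* chooses all $K$ arms jointly. In the *game*, learner $k$ minimizes the cost $r_k+\lambda\sum_{k'\ne k}r_{k'}$. A Nash equilibrium is strongly symmetric if all learners use the same distribution over arms after every history. Deviations are unrestricted. In such an equilibrium each learner's cost is $\kappa R/K$, where $\kappa=1+\lambda(K-1)$.

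Let $v(x)=x(1-x)$. For $0\le d\le x\le 1$ define
$$g(x,d)=\sum_{j\ne i}\int_{[0,x]^{N-2}}\pi(\mu_j=x,\ \mu_i=x-d,\ y)\,dy,\qquad C=\frac12\int_0^1v(x)g(x,0)\,dx .$$
The sum is over ordered pairs, and $y$ lists the other means. Thus $g$ is the density of $(\mu_*,\Delta_i)$, summed over $i\neq *$. For the uniform prior, $C=\frac{N-1}{2(N+1)}$.

Put $L=\ln T$ and $\ell=L^{1/4}$. Throughout, $N$ and $\pi$ are fixed and $T\to\infty$, so we may assume $\ell\ge N$. All $o(\cdot)$ and $\mathcal O(\cdot)$ terms are uniform in $K$, $\lambda$, $\mu$ and the strategies.

Let $n_{i,t}$ be the number of rounds up to $t$ in which arm $i$ was selected. We draw the successive observed payoffs of each arm in advance, as a table, and write $\hat\mu_{i,n}$ for the average of the first $n$. With $\mathrm{kl}$ the Bernoulli relative entropy, set
$$lb_{i,n}=\hat\mu_{i,n}-\sqrt{\ell/n},\qquad ub_{i,n}=\hat\mu_{i,n}+2\sqrt{\ell/n},$$
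$$UB_{i,n}=\max\{q\le 1:\ n\,\mathrm{kl}(\hat\mu_{i,n},q)\le\ln(T/n)+\ell\}.$$
For $n=0$ take $\hat\mu=0$, $lb=-\infty$ and $ub=UB=+\infty$. When $n$ is omitted, it is the count at the start of the current round.

Our upper bounds use Algorithm 1, which every learner runs with its own randomness. It explores at two speeds. Close contenders are sampled quickly, so that the exploiting learners do not wait for information. The other plausible arms are sampled slowly, so that two learners rarely pay for the same sample.

> **for** $t=1$ *to* $T$ **do**
> - $\theta_t\leftarrow\max_j lb_j$
> - $B_t\leftarrow\{i: ub_i\ge\theta_t\}$ and $A_t\leftarrow B_t\cup\{i:UB_i\ge\theta_t\}$
> - PHASE 1: Select arm $i$ with probability $e_{i,t}$. This equals $\min\{\ell/K,1/N\}$ on $B_t$, equals $1/(\ell K)$ on $A_t\setminus B_t$, and is $0$ elsewhere.
> - PHASE 2: With the remaining probability, select the arm $b_t$ of highest posterior mean, breaking ties by index.
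>
> **end**

**Algorithm 1**

**Theorem 1** *The smallest total regret that a gambler can achieve is*
$$(C+o(1))\,(K+\ln T)\ln T,$$
*and Algorithm 1 achieves it.*

**Theorem 2** *For every $\lambda\in[0,1]$, every strongly symmetric Nash equilibrium has*
$$R\ \ge\ (C-o(1))\left(K+\frac K\kappa\ln T\right)\ln T .$$
*Some strongly symmetric, subgame perfect equilibrium meets this bound up to a factor $1+o(1)$.*

*For $\lambda=0$, every Nash equilibrium, symmetric or not, has $R\le(C+o(1))K\ln^2T$. Hence the price of anarchy for $\lambda=0$, the ratio of the worst equilibrium regret to the optimal regret, is*
$$(1+o(1))\,\frac{K\ln T}{K+\ln T}.$$

**Proof:**

We prove the two theorems together, starting with the lower bounds. We need three standard tools.

The first is averaging over the prior. The density $g$ is bounded, and $\int v(x)g(x,d)\,dx\to2C$ as $d\to0$. Also $\int_{T^{-1/2}}^1\ln(Tu^2)\,du/u=L^2/4$. Splitting the gaps at $T^{-1/2}$ gives, for any $a\geq0$,
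$$\mathbb E\sum_{i\ne*}\Delta_i\min\{T,a/\Delta_i^2\}=\mathcal O(1+aL),\tag{1}$$
$$\mathbb E\sum_{i\ne*}\frac{2v(\mu_*)\ln_+(T\Delta_i^2)}{\Delta_i}=(C+o(1))L^2.\tag{2}$$

The second is the maximal Chernoff inequality. For $a\ge1$ and $z>0$,
$$\mathbb P_\mu\big[\exists n\ge a:\ \hat\mu_{i,n}\le\mu_i,\ \mathrm{kl}(\hat\mu_{i,n},\mu_i)\ge z\big]\le e^{-az},\tag{3}$$
and likewise for upper deviations. We use it with $\mathrm{kl}(p,q)=\int_p^q\frac{u-p}{v(u)}\,du\ge2(p-q)^2$.

The third is a change of measure. If $\mu$ and $\mu'$ differ only in arm $i$, then every event $E$ determined by the history satisfies
$$\mathbb P_\mu[E^c]+\mathbb P_{\mu'}[E]\ge\tfrac12\exp\big(-\mathbb E_\mu[n_{i,T}]\,\mathrm{kl}(\mu_i,\mu_i')\big).\tag{4}$$
This is the Bretagnolle–Huber inequality combined with the chain rule (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Because payoffs are shared, the exponent counts rounds rather than coins.

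**The cost of one coin.** Let
$$\rho_n=\mathbb E\sum_{i\ne*}\Delta_i\,1\{\hat\mu_{i,n}\ge\hat\mu_{*,n}\}.$$
Write this as an integral against $g$ and substitute $d=u/\sqrt n$. The probability of the event tends to $\Phi(-u/\sqrt{2v(x)})$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality it is at most $e^{-u^2/2}$. Since $\int_0^\infty u\,\Phi(-u/\sqrt{2v})\,du=v/2$, dominated convergence gives
$$n\rho_n\to C.\tag{5}$$

Now let $J$ be any arm chosen from the first $n$ samples of every arm and independent randomness. Let $\mu'$ be $\mu$ with its two largest means exchanged, and keep the labels $*,\diamond$ of $\mu$. The data are more likely under $\mu'$ than under $\mu$ exactly when $\hat\mu_{\diamond,n}>\hat\mu_{*,n}$. Summing the smaller of the two likelihoods over all outcomes gives
$$\mathbb P_\mu[J\ne*]+\mathbb P_{\mu'}[J=*]\ge2\,\mathbb P_\mu[\hat\mu_{\diamond,n}>\hat\mu_{*,n}].$$
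Either error costs at least $\Delta_\diamond$, and the exchange preserves Lebesgue measure. Therefore
$$\mathbb E\Delta_J\ge\int\min\{\pi(\mu),\pi(\mu')\}\,\Delta_\diamond\,\mathbb P_\mu[\hat\mu_{\diamond,n}>\hat\mu_{*,n}]\,d\mu .$$
The same substitution and Fatou's lemma show that $n$ times this integral has lower limit at least $C$.

Before round $t$, at most $t-1$ samples of each arm are available. So, whatever the strategies, any arms $J_1,\dots,J_T$ that are each chosen before the payoffs of their round satisfy
$$\mathbb E\sum_t\Delta_{J_t}\ge(C-o(1))L.\tag{6}$$

**The cost of exploration.** We claim that, for any strategies,
$$\text{if some coin has regret at most }L^3,\text{ then }\quad\mathbb E[\Delta_\diamond n_{\diamond,T}]\ge(C-o(1))L^2.\tag{7}$$

Let $r(\mu)$ be the regret of that coin given $\mu$. Since $\pi$ is bounded below, $\int r(\mu)\,d\mu=\mathcal O(L^3)$. Fix $\varepsilon\in(0,1/4)$ and an ordered pair $j\neq i$. Let $D$ be the set of $\mu$ with
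$$x=\mu_j\in[2\varepsilon,1-2\varepsilon],\qquad d=\mu_j-\mu_i\in[T^{-1/2},1/L],$$
and all other means below $x-\varepsilon$. For large $T$ we have $*=j$ and $\diamond=i$ on $D$.

Obtain $\mu'$ from $\mu$ by raising $\mu_i$ to $x+\varepsilon d$. Applying (4) to the event that the coin is on arm $j$ in more than $T/2$ rounds gives
$$r(\mu)+r(\mu')\ge\frac{\varepsilon dT}4\exp\big(-\mathbb E_\mu[n_{i,T}]\,\mathrm{kl}(x-d,x+\varepsilon d)\big).$$
Put $z=4d\,(r(\mu)+r(\mu'))/\varepsilon$. Since $\ln z\le3\ln L+z/L^3$,
$$\mathbb E_\mu[n_{i,T}]\,\mathrm{kl}(x-d,x+\varepsilon d)\ge\ln(Td^2)-3\ln L-z/L^3 .$$
Uniformly on $D$, the divergence equals $(1+o(1))(1+\varepsilon)^2d^2/(2v(x))$. Hence, with constants depending on $\varepsilon$,
$$d\,\mathbb E_\mu[n_{i,T}]\ge\frac{1-o(1)}{(1+\varepsilon)^2}\cdot\frac{2v(x)\ln(Td^2)}d-\mathcal O\!\left(\frac{\ln L}d+\frac{r(\mu)+r(\mu')}{L^3}\right).$$

Integrate this over $D$ against $\pi$. The map $\mu\mapsto\mu'$ is injective and multiplies volume by $\varepsilon$, so the error term contributes $\mathcal O(L\ln L)$. The integral of $\ln(Td^2)/d$ over the range of $d$ is $(1/4-o(1))L^2$, and $\pi$ converges uniformly to its value at $d=0$. The sets $D$ for different ordered pairs are disjoint. Summing over them and letting $\varepsilon\to0$ proves (7).

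**Lower bound for the gambler.** If $R>KL^3$ there is nothing to prove. Otherwise (7) applies. In each round, mark one coin on each selected arm. The marked coins cost at least $\mathbb E[\Delta_\diamond n_{\diamond,T}]$ in total. At least $(K-N)_+$ coins are unmarked in every round, and they provide that many sequences to which (6) applies. Thus
$$R\ge(C-o(1))\big(L^2+(K-N)_+L\big)=(C-o(1))(K+L)L .$$

**Lower bound in equilibrium.** Fix a strongly symmetric equilibrium. Call an arm *allowed* after a history if the common distribution gives it positive probability. The *volunteer* is the pure strategy that always selects the allowed arm with the lowest current $\hat\mu_i$, breaking ties by index.

The volunteer is a best response. Indeed, there are finitely many histories, so learner 1 can carry out its equilibrium strategy by drawing an arm for every history independently before the game starts. This expresses the strategy as a mixture of pure strategies in which the volunteer has positive weight. No pure strategy costs less than the mixture, so all those with positive weight cost exactly as much.

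Let $r_k'$ be the regrets when learner 1 volunteers and the others keep their strategies. We have shown that
$$\frac{\kappa R}K=r_1'+\lambda\sum_{k\ge2}r_k' .\tag{8}$$
The rest of this step concerns play under that profile.

Consider a round in which somebody selects $\diamond$, so that $\diamond$ is allowed. The volunteer pays at least $\Delta_\diamond$ unless it selects $*$. If it does select $*$, then $\hat\mu_*\le\hat\mu_\diamond$, and so
$$\hat\mu_*\le\mu_*-\Delta_\diamond/2\qquad\text{or}\qquad\hat\mu_\diamond\ge\mu_\diamond+\Delta_\diamond/2 .$$
Both arms are sampled in such a round, so neither count takes the same value in two such rounds. Given $\mu$, the expected number of these rounds is therefore at most $2\sum_{n\ge0}e^{-n\Delta_\diamond^2/2}\le6/\Delta_\diamond^2$. By (1),
$$r_1'\ge\mathbb E[\Delta_\diamond n_{\diamond,T}]-\mathcal O(L).$$

Either $r_1'>L^3$ or (7) applies. In both cases $r_1'\ge(C-o(1))L^2$. By (6), every other $r_k'$ is at least $(C-o(1))L$. Substituting into (8),
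$$\frac{\kappa R}K\ge(C-o(1))\big(L^2+(\kappa-1)L\big)=(C-o(1))(L^2+\kappa L).$$
This is the lower bound of Theorem 2.

**Regret in Phase 1.** We turn to Algorithm 1. Define its exploration cost and its exploitation cost per coin by
$$\mathcal E=K\,\mathbb E\sum_{t}\sum_ie_{i,t}\Delta_i,\qquad\mathcal X=\mathbb E\sum_t\Delta_{b_t}.$$
We will show that
$$\mathcal E+w\mathcal X\le(C+o(1))(L^2+wL)\qquad\text{uniformly in }w\in[1,K].\tag{9}$$

Fix $\mu$, an arm $i\ne*$ and $\varepsilon\in(0,1/8]$. Write $\Delta=\Delta_i$ and $\delta=\varepsilon\Delta$. Constants may depend on $\varepsilon$.

Let $G$ be the event that $UB_{*,n}\ge\mu_*-\delta$ for all $n\le T$. For $p\le\mu_*-\delta$, the integral formula for $\mathrm{kl}$ gives $\mathrm{kl}(p,\mu_*)\ge\mathrm{kl}(p,\mu_*-\delta)+2\delta^2$. So if $G$ fails at $n$, then $\hat\mu_{*,n}<\mu_*$ and
$$\mathrm{kl}(\hat\mu_{*,n},\mu_*)\ge\frac{\ln(T/n)+\ell}n+2\delta^2 .$$
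Cover $[1,T]$ by $\mathcal O(L^2)$ blocks $[a,a')$ with $1\le a\le T$ and $a'=(1+1/L)a$. By (3), the probability of a failure within one block is at most
$$\exp\Big(-\frac a{a'}\big(\ln(T/a')+\ell\big)-2a\delta^2\Big)\le\frac{e^{2-\ell}a'e^{-2a\delta^2}}T=\mathcal O\Big(\frac{e^{-\ell}}{T\delta^2}\Big).$$
Since $L^2e^{-\ell}\to0$,
$$T\,\mathbb P_\mu[G^c]=o(1)/\Delta^2.\tag{10}$$

Every arm of $A_t$ is sampled with probability at least $1-e^{-1/\ell}\ge1/(\ell+1)$, even conditionally on the past and on the whole table. Let $W_{j,n}$ be the number of rounds in which $j\in A_t$ and the count of $j$ is $n$. Given the table, $W_{j,n}$ is dominated by a geometric variable of mean $\ell+1$, whose second moment is at most $2(\ell+1)^2$.

Call a count $n$ *bad* for arm $j$ if $n<\ell/\delta^2$ or $|\hat\mu_{j,n}-\mu_j|>\delta$. Call a round *bad* if some $j\in\{i,*\}$ lies in $A_t$ and has a bad count. Let $Z$ be the number of bad rounds. By the inequalities of Minkowski and Hoeffding,
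$$(\mathbb E_\mu Z^2)^{1/2}\le\sqrt2(\ell+1)\sum_{j\in\{i,*\}}\sum_{n\ge0}\mathbb P_\mu[n\text{ is bad for }j]^{1/2}=\mathcal O(\ell^2/\Delta^2).\tag{11}$$

Suppose that $G$ holds and round $t$ is not bad. If $*\in A_t$, then $\theta_t\ge lb_*\ge\mu_*-2\delta$. If $*\notin A_t$, then $\theta_t>UB_*\ge\mu_*-\delta$. In both cases $\theta_t\ge\mu_*-2\delta$.

If moreover $i\in A_t$, its count is not bad, so $ub_i\le\mu_i+3\delta<\theta_t$ and $i\notin B_t$. Hence
$$\#\{t:i\in B_t\}\le T\,1_{G^c}+Z,\qquad\mathbb E_\mu\#\{t:i\in B_t\}=\mathcal O(\ell^2/\Delta^2).\tag{12}$$
In the same situation $UB_i\ge\mu_*-2\delta$ and $\hat\mu_i\le\mu_i+\delta$. The count $n$ of arm $i$ is at least $1/\Delta^2$, so
$$n\,\mathrm{kl}(\mu_i+\delta,\mu_*-2\delta)\le\ln(T\Delta^2)+\ell .$$
Because $v$ is 1-Lipschitz, this divergence is at least $(1-3\varepsilon)^2\Delta^2/(2(v(\mu_*)+\Delta))$. Each possible value of $n$ accounts for at most $\ell+1$ rounds in expectation. Thus
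$$\mathbb E_\mu\#\{t:i\in A_t\}\le(\ell+1)\frac{2(v(\mu_*)+\Delta)\ln_+(T\Delta^2)}{(1-3\varepsilon)^2\Delta^2}+\mathcal O(\ell^2/\Delta^2).$$

The error terms here and in (12) can be capped at $T$. Also $Ke_{i,t}\le\ell\,1\{i\in B_t\}+\ell^{-1}1\{i\in A_t\}$. So (1) and (2) give
$$\mathcal E\le\frac{C+o(1)}{(1-3\varepsilon)^2}L^2+\mathcal O(\ell^3L).$$
Since $\ell^3=o(L)$ and $\varepsilon$ is arbitrary, $\mathcal E\le(C+o(1))L^2$.

**Regret in Phase 2.** From now on take $\varepsilon=1/8$. The arm $b_t$ minimizes the posterior expected gap. Therefore $\mathcal X\le\mathbb E\sum_t\Delta_{J_t}$ for any arms $J_t$ determined by the history before round $t$.

Put $m_t=\lfloor(1-1/\ell)(t-1)\rfloor$. Let $J_t$ be an arm $j\in B_t$ with the highest average over its first $\min\{n_{j,t-1},m_t\}$ samples. The set $B_t$ is nonempty, because it contains an arm attaining $\theta_t$.

By (12) and (1), $\mathcal X=\mathcal O(\ell^2L)$. If $K<N\ell$, this gives $w\mathcal X=o(L^2)$, and (9) follows. So assume $K\ge N\ell$. An arm of $B_t$ is then left unsampled with probability at most $e^{-\ell}$.

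Let $H$ be the event that $|\hat\mu_{j,n}-\mu_j|\le\sqrt{\ell/n}$ for all arms $j$ and all $1\le n\le T$. Applying (3) on dyadic blocks gives $\mathbb P_\mu[H^c]=\mathcal O(Le^{-\ell})$. Put $s=\ell/\Delta^2$. On $H$ we always have $\theta_t\le\mu_*$. It follows that $*\in B_t$ for all $t$, and $i\in B_t$ for all $t\le s$.

*Rounds $t\le s$.* Let $H_t$ be the event that $H$ holds and both $n_{i,t-1}$ and $n_{*,t-1}$ are at least $m_t$. On $H\setminus H_t$, one of these arms was left unsampled in more than $(t-1)/\ell$ earlier rounds, while in $B$. By Markov's inequality this has probability at most $2\ell e^{-\ell}$. On $H_t$, the choice $J_t=i$ implies $\hat\mu_{i,m_t}\ge\hat\mu_{*,m_t}$. Hence
$$\mathbb P_\mu[J_t=i]\le\mathbb P_\mu[\hat\mu_{i,m_t}\ge\hat\mu_{*,m_t}]+\mathcal O(Le^{-\ell}).$$
Over $t\le s$ the error terms sum to $o(1)/\Delta^2$.

*Rounds $t>s$.* These exist only if $s<T$. Since $s\ge\ell$, we have $m_{\lfloor s\rfloor}\ge s/2$ for large $T$. Let $F$ be the event that $H_{\lfloor s\rfloor}$ fails, or that $|\hat\mu_{j,n}-\mu_j|\ge\Delta/2$ for some $j\in\{i,*\}$ and $n\ge s/2$. By (3) and the previous paragraph, $\mathbb P_\mu[F]=\mathcal O(e^{-\ell/4})$.

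Outside $F$, arm $*$ lies in $B_t$ and beats arm $i$ for every $t>s$, so $J_t\ne i$. By (10), (11), (12) and Cauchy–Schwarz,
$$\mathbb E_\mu\#\{t>s:J_t=i\}\le T\,\mathbb P_\mu[G^c]+\big(\mathbb E_\mu Z^2\cdot\mathbb P_\mu[F]\big)^{1/2}=o(1)/\Delta^2 .$$

Combining the two ranges with (1) and (5),
$$\mathcal X\le\sum_{t\le T}\rho_{m_t}+o(L)=(C+o(1))L .$$
This proves (9). The total regret of Algorithm 1 is at most $\mathcal E+K\mathcal X$, so Theorem 1 follows.

**An equilibrium that meets the bound.** Algorithm 1 need not be an equilibrium. We construct one by backward induction and compare it with the algorithm.

The *state* $\sigma$ consists of the round and of each arm's count and sum of payoffs. It determines the posterior. Let $\gamma_i=\mathbb E[\Delta_i\mid\sigma]$ and $\gamma_{\min}=\min_i\gamma_i$.

Let $V$ denote the remaining regret of one learner, with $V=0$ after round $T$. Suppose $V$ is defined for the next round. Let $U(S)$ be its expected value at the next state when $S$ is the set of arms selected at $\sigma$. For a distribution $p$ over arms, define
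$$\Psi(p)=K\langle p,\gamma\rangle+\kappa\,\mathbb E_p\,U(\{a_1,\dots,a_K\}),$$
where $a_1,\dots,a_K$ are independent draws from $p$. At $\sigma$, let every learner play the same minimizer $p^\circ$ of $\Psi$, and set
$$V(\sigma)=\langle p^\circ,\gamma\rangle+\mathbb E_{p^\circ}U(\{a_1,\dots,a_K\}).$$

The function $\Psi$ is a polynomial, with
$$\frac1K\frac{\partial\Psi}{\partial p_i}=\gamma_i+\kappa\,\mathbb E_p\,U(\{i,a_2,\dots,a_K\}).$$
At $p=p^\circ$, every arm in the support minimizes the right side. That side is also the cost to learner 1 of playing $i$ now and conforming afterwards, apart from the term $\lambda(K-1)\langle p^\circ,\gamma\rangle$, which does not depend on $i$. So no deviation in a single round is profitable. The horizon is finite, and the profile is therefore a subgame perfect equilibrium.

Since $\kappa\le K$ and $\langle p^\circ,\gamma\rangle\ge\gamma_{\min}$, every $p$ satisfies
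$$\begin{aligned}
\kappa V(\sigma)&=\Psi(p^\circ)-(K-\kappa)\langle p^\circ,\gamma\rangle\\
&\le\Psi(p)-(K-\kappa)\gamma_{\min}\\
&=K\big(\langle p,\gamma\rangle-\gamma_{\min}\big)+\kappa\gamma_{\min}+\kappa\,\mathbb E_p\,U(\{a_1,\dots,a_K\}).
\end{aligned}$$
Take for $p$ the distribution that Algorithm 1 uses at $\sigma$. The first term is then at most $K\sum_ie_{i,t}\gamma_i$, and $\gamma_{\min}=\gamma_{b_t}$. Take expectations along a run of Algorithm 1 and sum over the rounds. The terms in $V$ telescope, and by (9) the regret $R$ of the equilibrium satisfies
$$\frac{\kappa R}K\le\mathcal E+\kappa\mathcal X\le(C+o(1))(L^2+\kappa L).$$

**Selfish learners.** Let $\lambda=0$. A learner can ignore the others and run an optimal one-coin strategy on its own payoffs. By Theorem 1 with $K=1$, every learner in every Nash equilibrium therefore has regret at most $(C+o(1))L^2$. A strongly symmetric equilibrium exists, and by our lower bound it has $R\ge(C-o(1))KL^2$. Dividing by the value in Theorem 1 gives the price of anarchy. ■

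The loss from selfishness does not require small gaps. The next example has constant gaps, so the bound of Niculescu-Mizil (2009) for a gambler is $\mathcal O(K+\ln T)$ with an absolute constant.

**Theorem 3** *Let there be two Bernoulli arms, with $\mu_1=1/2$ and with $\mu_2$ equally likely to be $1/4$ or $3/4$. Uniformly in $K$ and $\lambda\in[0,1]$, every strongly symmetric Nash equilibrium has $R=\Omega\big(K+(K/\kappa)\ln T\big)$. For $\lambda=0$ this is $\Omega(K\ln T)$.*

**Proof:**

Let learner 1 select arm 2 whenever it is allowed, and arm 1 otherwise. This strategy uses only allowed arms, so (8) holds for it. Let $\alpha$ and $\beta$ be its regrets when $\mu_2=1/4$ and $\mu_2=3/4$ respectively.

Learner 1 is on arm 2 whenever anybody is, so $\mathbb E_\mu[n_{2,T}]=4\alpha$ when $\mu_2=1/4$. Apply (4) to the event that it selects arm 1 more than $T/2$ times. Since $\mathrm{kl}(1/4,3/4)=\frac12\ln3$,
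$$\alpha+\beta\ge\frac T{16}\,9^{-\alpha}.$$
Hence $r_1'=(\alpha+\beta)/2=\Omega(\ln T)$. Every other learner loses $1/8$ in the first round. By (8), $\kappa R/K=\Omega(\ln T+\kappa)$. ■

Theorem 2 does depend on the payoffs being shared. Suppose instead that each learner draws its own public sample, and take the uniform prior, $\lambda=0$ and $K\ge T$. Build a strongly symmetric equilibrium of rounds $2,\dots,T$ by backward induction (Nash, 1951). Solve one state in each class of states that differ by a relabeling of the arms, and copy the solution to the rest of the class. The values are then invariant under relabeling, so uniform play in round 1 completes an equilibrium.

That round gives every arm at least $K/(2N)$ samples, except with probability at most $Ne^{-K/(8N)}$. A learner could afterwards stay on the arm that is best on the first $\lceil K/(2N)\rceil$ samples. By (5), its equilibrium regret is at most
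$$1+T\big(\rho_{\lceil K/(2N)\rceil}+Ne^{-K/(8N)}\big)=\mathcal O(1).$$
With shared payoffs it is $(C+o(1))\ln^2T$, however large $K$ is.

## 4. Conclusions

For Bernoulli arms and a continuous positive prior density, we determined the optimal Bayes regret of betting to first order, for every number of coins. Fully altruistic learners reach it without assigned roles. In the best strongly symmetric equilibrium with weight $\lambda$, each learner has regret $(C+o(1))(1+\kappa^{-1}\ln T)\ln T$. This is the regret per member of an optimal team of size $\kappa=1+\lambda(K-1)$, so the group is in effect only as large as the total weight each learner gives to its members.

The equilibrium lower bounds use exact best responses and strong symmetry. They do not apply to approximate equilibria, or to equilibria in which learners take different roles. The number of arms is fixed throughout, and we have not tried to optimize the lower-order terms.

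## References

Barnea, I., Schlisselberg, O., & Mansour, Y. (2026). Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.

Bolton, P., & Harris, C. (1999). Strategic experimentation. *Econometrica, 67*, 349–374.

Brânzei, S., & Peres, Y. (2021). Multiplayer bandit learning, from competition to cooperation. *Conference on Learning Theory*. arXiv:1908.01135.

Diekmann, A. (1985). Volunteer's dilemma. *Journal of Conflict Resolution, 29*, 605–610.

Emmons, S., Oesterheld, C., Critch, A., Conitzer, V., & Russell, S. (2022). For learning in symmetric teams, local optima are global Nash equilibria. *International Conference on Machine Learning*.

Garivier, A., & Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *Conference on Learning Theory*.

Hörner, J., Klein, N., & Rady, S. (2022). Overcoming free-riding in bandit games. *Review of Economic Studies, 89*. arXiv:1910.08953.

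Jung, C., Kannan, S., & Lutz, N. (2020). Quantifying the burden of exploration and the unfairness of free riding. *Symposium on Discrete Algorithms*. arXiv:1810.08743.

Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics, 46*, 842–865.

Keller, G., Rady, S., & Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica, 73*, 39–68.

Komiyama, J., Ariu, K., Kato, M., & Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics, 15*, 1091–1114.

Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics, 6*, 4–22.

Lattimore, T., & Szepesvári, C. (2020). *Bandit algorithms*. Cambridge University Press.

Monderer, D., & Shapley, L. S. (1996). Potential games. *Games and Economic Behavior, 14*, 124–143.

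Nash, J. (1951). Non-cooperative games. *Annals of Mathematics, 54*, 286–295.

Niculescu-Mizil, A. (2009). Multi-armed bandits with betting. *Workshop on On-line Learning with Limited Feedback*.
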